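# Sampling many matchings with one random walk

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be a connected simple graph with $m\ge2$ edges, maximum degree $\Delta$ and $N$ matchings. We run the lazy insert/delete Markov chain on $k$ distinct matchings of $G$, using the same random edges for all of them. For every $k\le N-2$, this population converges to a uniform $k$-tuple of distinct matchings. Its relaxation time is at most $\Delta^Cm$, where $C$ is a large absolute constant. The bound does not depend on $k$ and has optimal order for bounded degree. A factor $\Delta^2$ is necessary on some graphs. The proof compares the spectral gap of a single chain with that of the random walk on the group generated by its transitions.

## 1 Introduction

The simplest Markov chain for generating a matching picks a random edge, deletes it if it is present, and inserts it if there is room. The chain is rapidly mixing [JS89], and its relaxation time is now known to be $O(m)$ on every simple graph with $m$ edges [CCZ26]. See [CLV21, MY26] for its mixing time. To obtain $k$ samples, one runs $k$ copies with independent random edges. Suppose instead that all copies receive the *same* edges. Each step is a bijection, so copies that start apart never merge. Do they become independent, and how fast?

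The question is suggested by the work of Díaz, Serna and Spirakis [DSS96]. They study the map on matchings defined by a sequence of edges, show that evaluating it is P-complete, and use such maps to mate the members of a population. They contrast this with the hypercube, where the map is an addition modulo two. For our question the hypercube is the bad case. It arises when the graph consists of disjoint edges, and then the symmetric difference of two copies never changes.

We show that connectivity is enough. On a connected graph with $m\ge2$ edges, maximum degree $\Delta$ and $N$ matchings, any $k\le N-2$ distinct matchings converge to a uniform sample without replacement, with relaxation time at most $\Delta^Cm$. Thus, for bounded degree, an exponentially large population relaxes as fast as a single matching, up to a constant factor. If each generation is mated with one common uniformly random partner, the relaxation time is at most $\Delta^C$. Both results follow from a comparison theorem that also covers the independent sets of every connected graph of bounded degree, whether or not their chain mixes rapidly.

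Striker [Str18] showed that on a connected graph these transitions generate the alternating or the symmetric group. This gives convergence without a rate, and we know of no earlier polynomial rate for general graphs, even when $k=2$. The closest quantitative work concerns random reversible circuits, introduced for this purpose by Gowers [Gow96]. For circuits on $n$ bits, Chen et al. [CHH+24] proved a spectral gap $\Omega(n^{-3})$ for every number of copies, using Kassabov's expanders [Kas07]. Constant gaps are known for certain structured circuits [LH26] and for brickwork quantum circuits [BH26]. Those results concern a product space with unrestricted local gates. Matchings do not form a product, their number may be prime, and any move may be blocked by the current state.

We divide the set of matchings into products of cyclic groups of varying prime orders. Nearly orthogonal subgroups then carry information across the graph with no loss depending on the distance. This lets us compare the chain with an interchange process on a sparse graph whose vertices are the matchings, to which the theorem of Caputo, Liggett and Richthammer [CLR10] applies.

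In Section 2 we define the chains and state the results. Section 3 constructs local operations, and Section 4 combines them into global ones. In Section 5 we bound the mixing rate. Section 6 gives lower bounds, and Section 7 some open problems.

## 2 The Markov chains on populations

Let $G$ be a connected simple graph with $m\ge2$ edges and maximum degree $\Delta$. Let $\Omega$ be its set of matchings and $N=|\Omega|$. The *toggle* $t_e$ sends $M$ to $M\triangle\{e\}$ if this is a matching, and fixes $M$ otherwise. It is an involution of $\Omega$. A *population* is an ordered tuple $(M_1,\dots,M_k)$ of distinct matchings.

**Definition of transitions in $\mathcal M_k$:**

(0) With probability $1/2$, stay.

(1) Otherwise choose a uniform edge $e$, and go to $(t_eM_1,\dots,t_eM_k)$.

The toggles of a matching $Y$ commute. Their product $T_Y$ sends $M$ to the offspring of $M$ and $Y$ under the mating rule of [DSS96].

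**Definition of transitions in $\mathcal G_k$:**

(0) Choose a uniform matching $Y$.

(1) Go to $(T_YM_1,\dots,T_YM_k)$.

Both chains are symmetric. The *relaxation time* is $1/(1-\lambda)$, where $\lambda$ is the largest absolute value of an eigenvalue on functions of mean zero.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $G$ as above and $1\le k\le N-2$:*

*(a) the relaxation time of $\mathcal M_k$ lies between $m$ and $\Delta^Cm$;*

*(b) the relaxation time of $\mathcal G_k$ is at most $\Delta^C$.*

There are at most $N^k$ populations. So after $\Delta^Cm\,(k\ln N+\ln(1/\epsilon))$ steps of $\mathcal M_k$, from any start, each population has probability within a factor $1\pm\epsilon$ of uniform. For $\mathcal G_k$ the same holds without the factor $m$.

We work in a more general setting. Let $H$ be a connected graph with $m$ vertices, called *sites*. From now on $\Omega$ is its set of independent sets, with toggles defined in the same way. Matchings correspond to taking the line graph of $G$ for $H$.

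Let $\Gamma$ be the group generated by the toggles. In a finite-dimensional unitary representation of $\Gamma$, put
$$L=\sum_e\frac{1-t_e}{2}.$$
Let $\gamma$ be the least nonzero eigenvalue of $L$ on $\ell^2(\Omega)$, and $\gamma^*$ its least nonzero eigenvalue over all representations. The indicator of the event $e\in M$ is changed only by $t_e$. Using it as a test function gives $\gamma^*\le\gamma\le1$.

**Theorem 2.** *Suppose that $H$ is connected, its degrees are at most $D\ge2$, and no site has more than $r\ge1$ pairwise nonadjacent neighbours. Then $\gamma^*\ge D^{-C(r)}\gamma$, where $C(r)$ depends only on $r$.*

For line graphs we can take $r=2$, and for any graph $r=D$.

We first identify $\Gamma$. For a set $B$ of sites, let $\Omega(B)$ denote its independent subsets, and let $B^+$ consist of $B$ and its neighbours. Part (a) below is Striker's result [Str18]. We prove it along with (b).

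**Lemma 1.** *(a) $\Gamma$ contains $\mathrm{Alt}(\Omega)$.*

*(b) Let $B$ be connected, $|\Omega(B)|\ge5$, and $g\in\mathrm{Alt}(\Omega(B))$. Consider the permutation of $\Omega$ that replaces $M\cap B$ by $g(M\cap B)$ when $M$ avoids $B^+\setminus B$, and fixes $M$ otherwise. It is a product of toggles of $B$, of length bounded in terms of $|B|$.*

*Proof.* We first deduce (b) from statement (a) for the graph induced on $B$. Let the toggles of $B$ act simultaneously on all the sets $\Omega(A)$, $A\subseteq B$, with $t_e$ acting trivially when $e\notin A$. They generate a group $\Lambda$ of order bounded in terms of $|B|$. Let $K$ be the kernel of its action on the sets with $A\ne B$.

The image of $K$ on $\Omega(B)$ is normalized by $\mathrm{Alt}(\Omega(B))$, so it either contains that group or is trivial. In the second case $\mathrm{Alt}(\Omega(B))$ would be a composition factor of $\Lambda/K$. This is impossible, because $\Lambda/K$ embeds in a product of symmetric groups of smaller degree. Now (b) follows: with $M\setminus B$ fixed, the toggles act as on $\Omega(A)$, where $A$ is the set of sites of $B$ with no neighbour in $M\setminus B$.

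We prove (a) by induction, the case $m\le2$ being clear. Choose a site $f$ such that $B=H-f$ is connected, and a neighbour $e$ of $f$. Then $\Gamma$ contains $\mathrm{Alt}(\Omega(B))$, acting trivially on the sets that contain $f$. If $|\Omega(B)|\ge5$, this is (b). Otherwise $B$ is a clique, and the elements $(t_et_{e'})^2$, $e'\in B\setminus\{e\}$, are 3-cycles generating this group.

By conjugation, $\Gamma$ also contains $\mathrm{Alt}(t_f\Omega(B))$. The sets $\Omega(B)$ and $t_f\Omega(B)$ cover $\Omega$ and share the point $\{e\}$. Alternating groups on two intersecting sets of size at least three generate the alternating group on their union. □

## 3 Local gates

Throughout the proof of Theorem 2, *bounded* means bounded in terms of $r$. We write $x\lesssim y$ when $x\le D^Cy$ for a bounded $C$. An independent set has at most $r|B|$ sites in $B^+$. Hence $|\Omega(B^+)|\lesssim1$ whenever $|B|$ is bounded.

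Fix a unitary representation of $\Gamma$ and a vector $\xi$. All bounds will be uniform in both. Put
$$\ell(g)=\|g\xi-\xi\|,\qquad \ell(S)=\max_{g\in S}\ell(g),\qquad \mathcal E=\sum_e\ell(t_e)^2=4\langle\xi,L\xi\rangle .$$
We have $\ell(gh)\le\ell(g)+\ell(h)$ and $\ell(g^{-1})=\ell(g)$. If $P_X$ is the average over a subgroup $X$, then
$$\|\xi-P_X\xi\|\le\ell(X)\le2\|\xi-P_X\xi\|. \tag{1}$$
Our goal is therefore $\ell(\Gamma)^2\lesssim\mathcal E/\gamma$.

We need two tools. The first is a form of the angle criterion of [DJ02, EJ10], and the squaring argument in its proof is from [FNW92]. Call two subgroups *transverse* if they can be named $X,Y$ so that:

- the conjugates $yXy^{-1}$, $y\in Y$, generate an abelian group $A$;
- each nontrivial character of $A$ is trivial on $yXy^{-1}$ for at most one fifth of the elements $y\in Y$.

**Lemma 2.** *Suppose that each of the subgroups $X_1,\dots,X_K$ of $\Gamma$ commutes with all but at most two of the others, and that noncommuting pairs are transverse. Then*
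$$\ell(\langle X_1,\dots,X_K\rangle)^2\le40\sum_i\ell(X_i)^2 .$$

*Proof.* Let $X,Y$ be transverse. Let $v$ be fixed by $Y$ and orthogonal to the vectors fixed by both groups. Decompose $v=\sum_\chi v_\chi$ under $A$. The component of the trivial character is fixed by $A$ and $Y$, so it vanishes. For each $y\in Y$, the number $\|P_Xv\|^2=\|P_{yXy^{-1}}v\|^2$ is the sum of $\|v_\chi\|^2$ over the characters trivial on $yXy^{-1}$. Averaging over $y$ gives $\|P_Xv\|\le c\|v\|$, where $c=1/\sqrt5$.

Write $Q_X=1-P_X$. By the decomposition of two projections into blocks of dimension at most two, the nonzero eigenvalues of $Q_X+Q_Y$ are at least $1-c$. Equivalently,
$$Q_XQ_Y+Q_YQ_X\succeq-c\,(Q_X+Q_Y).$$
For commuting subgroups the left side is positive semidefinite. So $Q=\sum_iQ_{X_i}$ satisfies $Q^2\succeq(1-2c)Q\succeq Q/10$. The squared distance from $\xi$ to $\ker Q$ is thus at most $10\langle\xi,Q\xi\rangle$. Apply (1). □

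The second tool is the detectability lemma [AAV16]. Let $Q_1,\dots,Q_K$ be orthogonal projections, each commuting with all but at most $g\ge1$ others. Suppose that their sum $Q$ has no eigenvalue in $(0,\delta)$. Then for $v\perp\ker Q$, and any order of the factors,
$$\Big\|\prod_i(1-Q_i)\,v\Big\|^2\le\frac{\|v\|^2}{1+\delta/g^2}.$$

**Lemma 3.** *Divide such projections into $q$ layers of commuting projections, and let $\Pi_a$ be the product of the operators $1-Q_i$ in layer $a$. Then every $v$ satisfies*
$$\operatorname{dist}(v,\ker Q)^2\le(1+g^2/\delta)\,q^3\max_a\|v-\Pi_av\|^2 .$$

*Proof.* We may assume $v\perp\ker Q$. Put $\epsilon=\max_a\|v-\Pi_av\|$, $v_0=v$ and $v_a=\Pi_av_{a-1}$. By induction $\|v-v_a\|\le a\epsilon$. Hence
$$\|v_{a-1}\|^2-\|v_a\|^2=\|(1-\Pi_a)v_{a-1}\|^2\le q^2\epsilon^2 .$$
Sum over $a$, and use $\|v\|^2-\|v_q\|^2\ge\|v\|^2/(1+g^2/\delta)$. □

We now set up the local states. Put $b=34\cdot142$ and $R=2b+2$. Every integer at least $b$ is a sum of terms $35=5\cdot7$ and $143=11\cdot13$. The finitely many graphs with $m<b$ can be absorbed into $C(r)$, so assume $m\ge b$.

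For each site $e$, fix a connected set $B_e\ni e$ of $b$ sites. The *register* at $e$ is $F_e=B_e^+$. For an independent set $\eta$ disjoint from $F_e$, let
$$\Omega_e(\eta)=\{\alpha\subseteq F_e:\ \alpha\cup\eta\in\Omega\}.$$
This set contains $\Omega(B_e)$, so $b\le|\Omega_e(\eta)|\lesssim1$. It depends only on the part of $\eta$ within distance $b+1$ of $e$.

Fix a total order on sets of sites, and use it to arrange $\Omega_e(\eta)$ in a cycle. Divide the cycle into arcs of lengths 35 and 143, by a rule depending only on the set $\Omega_e(\eta)$. We call this the first *cut*, and its arcs *pieces*. Rotating the arcs by one place gives the second cut. Any two consecutive elements share a piece in at least one cut. Using the order, identify each piece with $\mathbb Z_5\times\mathbb Z_7$ or $\mathbb Z_{11}\times\mathbb Z_{13}$.

**Definition 1 (Gate).** *Fix one of the two cuts. A gate at $e$ is a permutation of $\Omega$ that preserves $\eta=M\setminus F_e$ and acts on each piece of $\Omega_e(\eta)$ by an even permutation. This permutation may depend on the piece and on the part of $\eta$ within distance $7R$ of $e$.*

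We will use the following fact twice. There is an absolute constant $q$ such that, for $s\in\{35,143\}$ and any $\theta\ne1$ in $\mathrm{Alt}(s)$, some $g_1,\dots,g_q\in\mathrm{Alt}(s)$ satisfy
$$\mathrm{Alt}(s)=(g_1\langle\theta\rangle g_1^{-1})\cdots(g_q\langle\theta\rangle g_q^{-1}). \tag{2}$$
Indeed, the conjugates of $\theta$ generate this simple group, so it suffices to list all of them sufficiently many times.

When $D$ is large, there are too many gates for all of them to be short words in the toggles. We bound them using elementary matrices over a ring of functions, an idea from [Kas07, EJ10]. Let $\mathcal E_e$ be the sum of $\ell(t_f)^2$ over the sites $f$ within distance $7R+1$ of $e$. Note that $\sum_e\mathcal E_e\lesssim\mathcal E$.

**Lemma 4.** *Every gate $g$ at $e$ satisfies $\ell(g)^2\lesssim\mathcal E_e$.*

*Proof.* Fix $s\in\{35,143\}$ and independent sets $\alpha_1<\dots<\alpha_s$ in $F_e$. There are $\lesssim1$ choices. The set $B=B_e\cup\alpha_1\cup\dots\cup\alpha_s$ is connected and has bounded size. For an independent set $\eta$ avoiding $B^+$, let its *trace* be its part within distance $7R$ of $e$. Let $Z$ be the set of traces.

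The group $\mathrm{Alt}(s)^Z$ acts on $\Omega$. The element $(g_z)$ sends $\alpha_i\cup\eta$ to $\alpha_{g_z(i)}\cup\eta$, where $z$ is the trace of $\eta$, and it fixes all other sets. If $\alpha_1,\dots,\alpha_s$ form a piece of $\Omega_e(\eta)$, then $\eta$ avoids $B^+$. Whether they form a piece is determined by the trace. So every gate is a product of one element from each of these groups, and it suffices to bound $\ell(\mathrm{Alt}(s)^Z)$.

A *constant* element, with all $g_z$ equal, is a bounded word in the toggles of $B$ by Lemma 1(b).

Next let $f\notin B^+$ be within distance $7R$ of $e$. Consider a *controlled* element, with $g_z=g$ if $f\in z$ and $g_z=1$ otherwise. Let $P$ be a shortest path from $e$ to $f$. There are $\lesssim1$ independent sets $\zeta\subseteq P^+\setminus B^+$ containing $f$. For each of them, $B\cup P\cup\zeta$ is connected and has bounded size. Apply Lemma 1(b) to this set, permuting the sets $\alpha_i\cup\zeta$ by $g$. The resulting word applies $g$ to $\alpha_i\cup\eta$ exactly when $\eta\cap P^+=\zeta$, and fixes everything else. The product over $\zeta$ is the controlled element. So constant and controlled elements have $\ell^2\lesssim\mathcal E_e$.

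Embed $\mathrm{SL}_3(\mathbb F_5)$ in $\mathrm{Alt}(s)$ through its action on the 31 points of the projective plane. Let $V\subseteq\mathbb F_5^Z$ be spanned by $1$ and the indicators $[f\in z]$. For $v\in V$, the elementary matrix $E_{ij}(v)$ is a product of $\lesssim1$ constant and controlled elements.

The groups $E_{12}(V)$, $E_{23}(V)$ and $E_{31}(V)$ are pairwise transverse. By cyclic symmetry it suffices to check the first pair. We have
$$E_{23}(w)E_{12}(v)E_{23}(-w)=E_{12}(v)E_{13}(-vw).$$
These conjugates commute. The values $w$ for which a given nontrivial character kills them for all $v$ form either the empty set or a coset of a proper subspace of $V$.

Since $1\in V$, the commutator relations $[E_{ij}(v),E_{jk}(w)]=E_{ik}(vw)$ show that the three groups generate every $E_{12}(v)$ with $v$ in the ring generated by $V$. That ring is $\mathbb F_5^Z$, because $V$ separates points. Lemma 2 gives $\ell(E_{12}(\mathbb F_5^Z))^2\lesssim\mathcal E_e$. Finally apply (2) in each coordinate $z$, with $\theta=E_{12}(1)$. □

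## 4 Parallel simulation of triangular maps

Call a set $S\subseteq\Gamma$ *cheap* if $\ell(S)^2\lesssim\mathcal E$. A product of $\lesssim1$ cheap sets is cheap.

A *net* is a maximal set of sites with pairwise distances at least $R$. Every site is within distance $R-1$ of the net, so joining net sites at distance at most $2R$ gives a connected graph. The cube of a connected graph has a Hamiltonian path [Kar68]. We can therefore list the net as $e_1,\dots,e_\nu$, with consecutive sites at distance at most $6R$.

Fix such a list and a cut. The registers $F_{e_i}$ are disjoint and no edge joins two of them. Given the *background* $\eta=M\setminus\bigcup_iF_{e_i}$, their contents vary independently over the sets $\Omega_{e_i}(\eta)$.

The *sector* of $M$ consists of $\eta$ and the piece occupied in each register. Within its sector, $M$ is described by its positions $x_i=(z_{2i-1},z_{2i})$ in these pieces. The *view* $v_i$ consists of the $i$-th piece and the part of $\eta$ within distance $R$ of $e_i$. The views together determine the sector.

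**Definition 2 (Triangular map).** *A triangular map preserves the sector and replaces each $x_i$ by $\pi_i(x_i)$. Here $\pi_i$ is an even permutation of the piece, depending arbitrarily on $v_1,\dots,v_i$ and on the old values $x_1,\dots,x_{i-1}$.*

We will show that all triangular maps are cheap. Put $w_j=v_{\lceil j/2\rceil}$. The digit $z_j$ has a prime modulus $p_j\ge5$, determined by $w_j$. Consecutive moduli are always different.

Let $c_j=(w_{j-1},w_j,z_{j-1})$ for $j\ge2$, and $c_1=w_1$. Let $X_j$ be the group of all maps
$$z_j\mapsto z_j+\varphi(c_j),$$
where $\varphi$ is an arbitrary function. Let $U=\langle X_1,\dots,X_{2\nu}\rangle$. Similar groups, given by polynomials over a single field, are studied in [CK23].

**Lemma 5.** *$U$ is cheap.*

*Proof.* The elements of $X_j$ have odd order, so they are even on every piece. Hence they are gates at $e_{\lceil j/2\rceil}$. The groups $X_i$ and $X_j$ commute when $|i-j|\ge2$. By Lemmas 2 and 4, it suffices to show that $X=X_{j+1}$ and $Y=X_j$ are transverse.

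Conjugating $X$ by the element of $Y$ given by $-\varphi$ yields the maps that add
$$\psi\big(w_j,w_{j+1},z_j+\varphi(c_j)\big)$$
to $z_{j+1}$, for arbitrary $\psi$. They all lie in the abelian group of maps that add to $z_{j+1}$ a function of the sector and the other digits. Take a nontrivial character of the group generated by these conjugates, and extend it to a character $\chi$ of this larger group.

For a value $c$ of $c_j$ and $a\in\mathbb Z_{p_j}$, let $\chi_{c,a}(\psi)$ be the value of $\chi$ on the map that adds
$$[c_j=c]\;\psi(w_j,w_{j+1},z_j+a).$$
This defines a character $\chi_{c,a}$ of $X$. The character $\chi$ is trivial on the conjugate given by $\varphi$ exactly when
$$\prod_c\chi_{c,\varphi(c)}=1. \tag{3}$$

The set of functions $\psi$ is closed under translation of $z_j$, and $p_j$ is prime. So for each $c$, the characters $\chi_{c,a}$ are either all equal or all distinct. If they are distinct for some $c$, fix $\varphi$ elsewhere. At most one of the $p_j\ge5$ values of $\varphi(c)$ then satisfies (3). If they are equal for every $c$, then (3) does not depend on $\varphi$. It then fails for all $\varphi$, since $\chi$ is not trivial on all the conjugates. □

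Let $h_j=(w_1,\dots,w_j,z_1,\dots,z_{j-1})$. For $j\ge2$, call a $\mathbb Z_{p_j}$-valued function of $h_j$ *balanced* if its sum over $z_{j-1}$ is zero whenever the other arguments are fixed. The change of modulus from one digit to the next makes $U$ very large.

**Lemma 6.** *For $j\ge2$ and every balanced $\varphi$, the map $z_j\mapsto z_j+\varphi(h_j)$ belongs to $U$.*

*Proof.* Let $V_j$ be the additive group of functions of $h_j$ whose maps belong to $U$. We prove the claim for $j+1$, assuming it for $j$ when $j\ge2$.

Fix values of $w_j,w_{j+1}$, with moduli $p\ne p'$. It suffices to obtain the balanced functions supported on these values. Let $S$ be the set of values of $h_j$ that occur with them. Let $V$ be the $\mathbb F_p$-space of restrictions of $V_j$ to $S$.

The space $V$ separates the points of $S$. For $j=1$ there is only one point. For $j\ge2$ and $h\ne h'$, choose $h''\notin\{h,h'\}$ differing from $h$ only in $z_{j-1}$. Then $1_h-1_{h''}$ is balanced and separates $h$ from $h'$.

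By conjugation, $V_{j+1}$ contains the functions
$$(h,z_j)\mapsto\psi(z_j+\varphi(h)),\qquad \varphi\in V,\quad \psi:\mathbb Z_p\to\mathbb F_{p'},$$
extended by zero outside the fixed values of $w_j,w_{j+1}$. Extend scalars from $\mathbb F_{p'}$ to a field containing a primitive $p$-th root of unity $\omega$. Since $|V|$ is a power of $p$, it is invertible in this field. For $a\ne0$ in $\mathbb Z_p$ and $h_0\in S$, the span of our functions contains
$$\frac1{|V|}\sum_{\varphi\in V}\omega^{-a\varphi(h_0)}\,\omega^{a(z_j+\varphi(h))}=[h=h_0]\,\omega^{az_j}.$$
These functions span all balanced functions on $S\times\mathbb Z_p$. Inclusion of subspaces is unaffected by extension of scalars, so the claim holds over $\mathbb F_{p'}$. □

**Theorem 3.** *The set of triangular maps is cheap.*

*Proof.* On each type of piece let
$$\theta(z,z')=\big(z,\ z'+[z=0]-[z=1]\big).$$
Let $\mathcal T_0$ consist of the triangular maps in which every $\pi_i$ is a power of $\theta$. Such a map adds balanced functions to $z_{2\nu},z_{2\nu-2},\dots,z_2$, in that order. By Lemmas 5 and 6, $\mathcal T_0$ is cheap.

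For each piece size take $g_1,\dots,g_q$ from (2). Let $G_a$ apply the appropriate $g_a$ in every register. It is a product of commuting gates, one at each net site, so it is cheap by Lemmas 2 and 4. We claim that every triangular map lies in
$$(G_1\mathcal T_0G_1^{-1})\cdots(G_q\mathcal T_0G_q^{-1}).$$

Choose the exponents of $\theta$ in the $q$ factors one register at a time. Suppose they have been chosen before register $i$, and fix $v_1,\dots,v_i$. Each factor permutes the prefixes $(x_1,\dots,x_{i-1})$. So the prefix seen by any one factor is a bijective function of the initial prefix. We may therefore choose the $q$ exponents at register $i$ separately for each initial prefix. By (2), this produces any required $\pi_i$. □

## 5 Analyzing the mixing rate

Call a partition of $\Omega$ into cells of sizes 35 and 143 *cheap* if the product of the alternating groups of its cells is cheap.

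**Lemma 7.** *There is a family of $\lesssim1$ cheap partitions with the following property. Let $\mathcal K$ be the graph on $\Omega$ joining two points that share a cell of some partition. Then $\mathcal K$ is connected and its Laplacian has spectral gap $\gtrsim\gamma$.*

*Proof.* By greedy colouring, a family of $\lesssim1$ nets covers all sites. A *scheme* $S$ consists of one of these nets, one of the two cuts, and a pair $a<a'\le143$ of positive integers.

For $e$ in the net of $S$, define an involutive gate $\iota_{S,e}$. In each piece with at least $a'$ elements, it exchanges the $a$-th and $a'$-th elements, and also exchanges the first two remaining elements. It fixes the other pieces. It reads and changes only sites within distance $b+1$ of $e$.

For a fixed $e$, these involutions connect each set $\Omega_e(\eta)$. These sets have size $\lesssim1$ and are preserved by $t_e$. So for $f\in\ell^2(\Omega)$,
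$$\|t_ef-f\|^2\lesssim\sum_S\|\iota_{S,e}f-f\|^2,$$
where the sum is over the schemes whose net contains $e$. Thus the sum of all the projections $(1-\iota_{S,e})/2$ has the constants as its kernel and has gap $\gtrsim\gamma$. Each projection commutes with all but $\lesssim1$ others. Lemma 3, with one layer for each scheme, shows that every $f$ of mean zero satisfies
$$\gamma\|f\|^2\lesssim\max_S\|f-\Pi_Sf\|^2. \tag{4}$$

We construct two partitions for each scheme. The cells of the first, $\mathcal P$, are obtained by fixing the sector and $x_2,\dots,x_\nu$. The product of their alternating groups consists of triangular maps for the reversed list of the net. So $\mathcal P$ is cheap.

Call register $i\ge2$ *active* if $\iota_{S,e_i}$ moves $x_i$. Assign it the bit 0 or 1 according as $x_i$ is the earlier or later member of its pair. A *block* is a set obtained by varying $x_1$ and these bits while keeping everything else fixed. It has the form $\{1,\dots,s\}\times\{0,1\}^d$, with $s\in\{35,143\}$. The blocks partition $\Omega$ and are invariant under every $\iota_{S,e_i}$.

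Every connected $s$-regular bipartite multigraph has a 2-lift whose new eigenvalues have absolute value at most $2\sqrt{s-1}$ ([MSS15]; for multigraphs, [HPS18, Corollary 1.3]). Starting from two vertices joined by $s$ edges, fix an infinite tower of such lifts. At height $d$ both sides are $\{0,1\}^d$, and the edges above base edge $x$ join $y$ to some $u_x(y)$. The $l$-th bit of $u_x(y)$ is $y_l$ plus a function of $s,x,y_1,\dots,y_{l-1}$ that does not depend on $d$.

Define $u(x,y)=(x,u_x(y))$ on every block. At register $i$ this map applies $\iota_{S,e_i}$ or the identity, as determined by the earlier registers. So $u$ is triangular, and by conjugation $\mathcal P'=u^{-1}\mathcal P$ is a cheap partition.

Let $P$ and $P'$ average over the cells of $\mathcal P$ and $\mathcal P'$. The points of a block are the edges of the lift, and these cells are the stars of its left and right vertices. Hence $PP'$ has norm at most $2\sqrt{s-1}/s\le1/2$ on functions of mean zero on the block. If $\bar f$ denotes the average of $f$ over blocks, then
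$$\|f-\Pi_Sf\|\le\|f-\bar f\|\le2\|f-PP'f\|\le2\|f-Pf\|+2\|f-P'f\|.$$

Take $\mathcal P$ and $\mathcal P'$ for all schemes as the family. Both $\|f-Pf\|^2$ and $\|f-P'f\|^2$ are at most the sum of $|f(M)-f(M')|^2$ over the edges of $\mathcal K$. The lemma follows from (4). □

The interchange process on $\mathcal K$ uses odd permutations, so we must deal with parity. For a partition $\mathcal P$ in the family, let $\mathrm{Sym}(\mathcal P)$ be the product of the symmetric groups of its cells.

**Lemma 8.** *The group $\mathrm{Sym}(\mathcal P)\cap\mathrm{Alt}(\Omega)$ is cheap.*

*Proof.* Fix a transposition $\tau_A$ in each cell $A$ of $\mathcal P$. It suffices to treat $\prod_{A\in O}\tau_A$ for a set $O$ of cells of even cardinality.

Join two cells $A,A'$ of $\mathcal P$ if a cell $A''$ of the family meets both, and fix one such $A''$. This graph is connected, so it has a set $J$ of edges whose vertices of odd degree are exactly $O$. Our element is $\prod_{AA'\in J}\tau_A\tau_{A'}$.

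The groups $\mathrm{Alt}(A)\times\mathrm{Alt}(A')$ and $\mathrm{Alt}(A'')$ generate $\mathrm{Alt}(A\cup A'\cup A'')$. So each $\tau_A\tau_{A'}$ is a product of boundedly many elements taken alternately from these two groups.

Each union $A\cup A'\cup A''$ meets $\lesssim1$ others. Split $J$ into $\lesssim1$ classes so that, within a class, the unions are disjoint and all the cells $A''$ come from one partition. The words for one class can be performed simultaneously. Their product is then a bounded product of elements of two cheap groups. □

*Proof of Theorem 2.* Fix $M_0\in\Omega$. For each partition $\mathcal P$ in the family, choose a transposition $\tau_{\mathcal P}\in\mathrm{Sym}(\mathcal P)$ that moves $M_0$. Let $\tau$ be one of them. The element $\tau\tau_{\mathcal P}$ lies in the alternating group on the union of two intersecting cells, so it is cheap.

Let $g\in\mathrm{Sym}(\mathcal P)$. Replacing $\tau$ by $\tau_{\mathcal P}$ and using Lemma 8, we see that $g$ and $\tau g\tau$ are cheap when $g$ is even. Likewise $\tau g$ and $g\tau$ are cheap when $g$ is odd.

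Restrict our representation to $\mathrm{Alt}(\Omega)$, induce it to $\mathrm{Sym}(\Omega)$, and put $\xi'=1\otimes\xi+\tau\otimes\xi$. Then
$$\|g\xi'-\xi'\|^2=\begin{cases}\ell(g)^2+\ell(\tau g\tau)^2,& g\text{ even},\\ \ell(\tau g)^2+\ell(g\tau)^2,& g\text{ odd}.\end{cases} \tag{5}$$
This is $\lesssim\mathcal E$ on every $\mathrm{Sym}(\mathcal P)$.

We now use Aldous' spectral gap theorem, proved in [CLR10]. Let $(M\,M')$ denote a transposition. In every unitary representation of $\mathrm{Sym}(\Omega)$, each nonzero eigenvalue of
$$\sum_{MM'\in\mathcal K}\big(1-(M\,M')\big)$$
is at least the Laplacian gap of $\mathcal K$. By Lemma 7 that gap is $\gtrsim\gamma$.

Since $\mathcal K$ has degrees $\lesssim1$, each projection $(1-(M\,M'))/2$ commutes with all but $\lesssim1$ others. The edges split into $\lesssim1$ layers of disjoint transpositions, with each layer inside a single $\mathrm{Sym}(\mathcal P)$. The operator $\Pi_a$ of a layer averages over a subgroup of $\mathrm{Sym}(\mathcal P)$, so $\|\xi'-\Pi_a\xi'\|^2\lesssim\mathcal E$.

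By Lemma 3, the squared distance from $\xi'$ to the invariant vectors is $\lesssim\mathcal E/\gamma$. Then (5) gives $\ell(\mathrm{Alt}(\Omega))^2\lesssim\mathcal E/\gamma$. Any odd element of $\Gamma$ is an even element times a toggle. Therefore
$$\|\xi-P_\Gamma\xi\|^2\le\ell(\Gamma)^2\lesssim\langle\xi,L\xi\rangle/\gamma,$$
which says that $\gamma^*\gtrsim\gamma$. □

*Proof of Theorem 1.* Apply Theorem 2 to the line graph of $G$, with $r=2$ and $D=\Delta^2$. The chain $\mathcal M_1$ is the Glauber dynamics on matchings at activity one. Its relaxation time $m/\gamma$ is $O(m)$ on every simple graph [CCZ26, Corollary 5]. Hence $\gamma^*\gtrsim1$.

By Lemma 1, $\Gamma$ is transitive on populations when $k\le N-2$. So the invariant functions of a population are the constants. The transition operator of $\mathcal M_k$ is $1-L/m$, which is positive semidefinite. Its gap is at least $\gamma^*/m$. Considering functions of $M_1$ alone shows that it is at most $\gamma/m\le1/m$. This proves (a).

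For (b), let $f$ have mean zero. For a matching $J$, put $P_J=\prod_{e\in J}(1+t_e)/2$. Divide the edges of $G$ into at most $2\Delta-1$ matchings. By Lemma 3, one of them, $I$, satisfies $\|f-P_If\|^2\gtrsim\|f\|^2$.

Let $Y$ be a uniform matching and condition on $\eta=Y\setminus I$. Then $Y\cap I$ is a uniform subset of the set $J$ of edges of $I$ untouched by $\eta$. So the transition operator of $\mathcal G_k$ is $A=\mathbb E[T_\eta P_J]$.

Deleting from $Y$ the edges adjacent to a given $e\in I$ is at most $\Delta^2$-to-one. Hence $\Pr[e\in J]\ge\Delta^{-2}$. Diagonalizing the commuting toggles of $I$, we get
$$\|Af\|^2\le\mathbb E\|P_Jf\|^2\le\|f\|^2-\Delta^{-2}\|f-P_If\|^2,$$
which proves (b). □

## 6 Lower bounds

A single matching has relaxation time $O(m)$ whatever the degree. Two matchings can be slower.

**Theorem 4.** *For every $\Delta\ge2$ there is a tree of maximum degree $\Delta$ on which $\mathcal M_2$ has relaxation time at least $\Delta^2m/2$.*

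*Proof.* Join the centres of two stars with $d=\Delta-1$ leaves each. A matching is either the central edge alone or a pair $(x,y)\in\{0,\dots,d\}^2$. The pair records the leaf used in each star, with 0 for none.

Let $S$ consist of the populations $((x,y),(x,y'))$ with $y\ne y'$. It has $d\Delta^2$ elements, at most half of all populations. Toggles of leaf edges preserve $S$, and the central toggle moves exactly $2d$ of its elements out. Thus $\langle1_S,L1_S\rangle=d$, while the squared distance from $1_S$ to the constants is at least $d\Delta^2/2$. The gap of $L$ is at most $2/\Delta^2$. □

The exponent in Theorem 2 must also depend on $r$. Let $H$ be a star with $d$ leaves. Its state graph is a hypercube with one pendant vertex, and the Poincaré inequality of the hypercube bounds $\gamma$ below by an absolute constant. Now take the $2^d$ ordered pairs of sets of leaves that differ exactly in the first leaf. Only the central toggle moves pairs out of this set, and it moves two. The same test gives $\gamma^*\le2^{1-d}$.

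## 7 Conclusions and Open Problems

On a connected graph, one random sequence of edges randomizes a whole population of matchings, with a bound on the relaxation time that is independent of the population size. The spectral bound also applies to the walk on $\Gamma$ itself. In particular, every even permutation of the $N$ matchings is produced by some sequence of $O(\Delta^CmN\ln N)$ edges.

Our exponent $C$ is very large, and we have not tried to reduce it. We do not know whether the order $\Delta^2m$ of Theorem 4 is the worst case. The exact mixing time of $\mathcal M_k$ in variation distance is also open. Finally, one may ask whether a random sequence of polynomially many edges defines a permutation of the matchings that is pseudorandom to polynomial-time observers.
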